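\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\title{Strategyproof Facility Location with Prediction:\\
The Price of Consistency in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strategyproof (SP) mechanisms that place one facility for $n$ agents in the Euclidean space $\R^d$, aim to minimize the maximum cost, and receive a prediction of the optimal location. On the line and in the plane, a mechanism can be optimal when the prediction is correct (\emph{consistency}) and keep a constant approximation ratio when it is wrong (\emph{robustness}). We prove that no constant works in all dimensions, even for randomized mechanisms that are SP only in expectation.

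Let $D=\min\{d,\log n\}$. There is a very small absolute constant $\epsilon_0>0$ such that every $(1+\epsilon_0)$-consistent SP mechanism has robustness $\Omega(\sqrt D/\log^{3/2}D)$. More precisely, its approximation ratio under prediction error $\eta$ is $\Omega(\min\{\eta,\sqrt D/\log^{3/2}D\})$. Apart from measurability, we assume nothing about the form of the mechanism. Conversely, the Minimum Bounding Box mechanism with random axes is SP, $1$-consistent, and has ratio $1+\min\{\eta,O(\sqrt D)\}$. This determines the optimal robustness of near-perfectly consistent mechanisms up to a factor $O(\log^{3/2}D)$, for all $d$ and $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In strategic facility location, agents report private locations and a mechanism places a facility that each of them wants nearby. A strategyproof (SP) mechanism gives no agent a reason to lie, and this requirement rules out optimal solutions. For the maximum cost, the best ratio of a deterministic SP mechanism is $2$, already on the line \cite{PT}. With randomization, the best ratio still tends to $2$ as the dimension and the number of agents grow \cite{BT,HI}.

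Learning-augmented mechanism design \cite{ABGOT,XL} offers a way around this barrier. The mechanism receives a prediction of the optimal location. Its \emph{consistency} is its approximation ratio when the prediction is correct, and its \emph{robustness} is its ratio when the prediction is arbitrary. In low dimensions, predictions work very well. The MinMaxP mechanism of Agrawal et al.\ \cite{ABGOT} is $1$-consistent and $2$-robust on the line. Its coordinate-wise version, Minimum Bounding Box, is $1$-consistent and $(1+\sqrt2)$-robust in the Euclidean plane. Chan, Lin and Wang \cite{CLW} show that MinMaxP has the best deterministic ratio for every prediction error, treat trees and $\ell_p$ planes, and ask what happens in higher dimensions.

In $\R^d$, the same analysis of Minimum Bounding Box gives robustness $1+\sqrt d$. There are reasons to hope that the dependence on $d$ can be avoided. A dictatorship is $2$-robust in every dimension. For the social cost, dimension-free trade-offs between consistency and robustness are known \cite{GJ}. Moreover, mechanisms that are SP in expectation form a large class, for which no characterization is available. This leads to our question: \emph{can an SP mechanism take essentially full advantage of a correct prediction, and lose only a constant factor on a wrong one, in every dimension?}

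\subsection{Our Contributions}

We answer this question in the negative, with nearly tight bounds. All results concern one facility, the Euclidean distance and the expected maximum cost. Mechanisms may be randomized and are assumed to be Borel measurable, and SP means SP in expectation. We do not assume anonymity, continuity, or invariance under any transformation. Let $D=\min\{d,\log n\}$, where $d\ge2$ and $n\ge4$.

\begin{itemize}
\item Our main result (Theorem~\ref{thm:lower}) gives absolute constants $\epsilon_0,c_0>0$ with the following property. Under prediction error bound $\eta$, every $(1+\epsilon_0)$-consistent SP mechanism has approximation ratio at least
\[
c_0\min\Big\{\eta,\ \frac{\sqrt D}{\log^{3/2}D}\Big\}.
\]
In particular, its robustness is at least $c_0\sqrt D/\log^{3/2}D$.

\item Running Minimum Bounding Box in random axes is SP and $1$-consistent, with ratio at most $1+\min\{\eta,\sqrt d,2\sqrt{\ln(2n)}\}$ (Theorem~\ref{thm:upper}). The two bounds agree up to a constant factor when $\eta\le\sqrt D/\log^{3/2}D$, and up to a factor $O(\log^{3/2}D)$ for every $\eta$.
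\end{itemize}

Thus, at consistency $1+\epsilon_0$, constant robustness is possible exactly when the dimension or the number of agents is bounded. With $2^{\Omega(d)}$ agents, no randomized SP mechanism of this consistency improves on the deterministic guarantee $1+\sqrt d$ by more than a polylogarithmic factor. The constant $\epsilon_0$ that we obtain is extremely small, and we have not tried to optimize it. It cannot be $1$, because of dictatorships.

\paragraph{Organization.} Section~\ref{sec:pre} sets up the model. Section~\ref{sec:upper} contains the short proof of the upper bound, and Section~\ref{sec:lower} proves the lower bound.

\subsection{Related Work}

\paragraph{Mechanism Design for Facility Location.}
Procaccia and Tennenholtz \cite{PT} settle the maximum cost on the line. In $\R^d$, Gomes et al.\ \cite{GKSS} prove a lower bound of $1+\sqrt{d/(2d+2)}$ for randomized SP mechanisms with many agents. Barak and Talgam-Cohen \cite{BT} and Hastings and Ivkov \cite{HI} obtain lower bounds that tend to $2$. We share a basic tool with \cite{GKSS,HI}: co-located agents cannot gain from a joint deviation \cite{LSWZ}. Lower bounds without predictions cannot exceed $2$, so an unbounded one needs further ideas. Deterministic lower bounds usually rest on structural results, such as those of Peters et al.\ \cite{PSS} in the plane and of Jia \cite{Jia} in higher dimensions.

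\paragraph{Learning-augmented Mechanism Design.}
The closest works are \cite{ABGOT,BGS,CLW}. Agrawal et al.\ \cite{ABGOT} prove that, in the Euclidean plane, robustness $1+\sqrt2$ is optimal among deterministic anonymous SP mechanisms with consistency below $2$. Balkanski et al.\ \cite{BGS} find the optimal randomized trade-off on the line and prove constant lower bounds in the plane. Chan et al.\ \cite{CLW} prove error-dependent lower bounds on the line. For the social cost, Barak \cite{Barak} analyzes randomly rotated medians, with and without predictions. We take the random rotation in Section~\ref{sec:upper} from that work.

\paragraph{Related Techniques.}
Lemma~\ref{lem:gap} uses the integration-by-parts identity behind fingerprinting arguments in differential privacy \cite{DSSUV}, in the form for exponential families developed by Kamath et al.\ \cite{KMS}. We use it to bound the influence of a sample from above. Our exponential family is a mixed spherical spin glass, where a similar computation gives the Ghirlanda--Guerra identities \cite{GG}. The intuition for Lemma~\ref{lem:pull} comes from the fact that any rule selecting a point from each convex body in $\R^d$ has Lipschitz constant $\Omega(\sqrt d)$ \cite{PY}. We do not use that fact in the proof.

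\medskip
To the best of our knowledge, no earlier lower bound on the robustness of general randomized SP mechanisms for this problem grows with the dimension.

\section{Preliminaries}\label{sec:pre}

There are $n\ge4$ agents with location profile $\x=(x_1,\dots,x_n)\in(\R^d)^n$, where $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\log$ for the binary logarithm. A mechanism $f$ is a Borel map that assigns a distribution $f(\x,\pi)$ on $\R^d$ to each profile $\x$ and prediction $\pi\in\R^d$. For a distribution $\mu$, the individual cost and the maximum cost are
\[
c(x,\mu)=\E_{Y\sim\mu}\|x-Y\|,\qquad \MC(\x,\mu)=\E_{Y\sim\mu}\max_i\|x_i-Y\|.
\]
Note that $c(x,\mu)$ is $1$-Lipschitz in $x$. The mechanism is \emph{SP} if $c(x_i,f(\x,\pi))\le c(x_i,f(x_i',\x_{-i},\pi))$ for all $\x,\pi,i$ and $x_i'$.

The optimal location $o(\x)$ is the center of the smallest ball containing the agents, and it lies in their convex hull. The radius of this ball is $\OPT(\x)$. A mechanism has ratio $\gamma(\eta)$ under \emph{prediction error bound} $\eta$ if
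\[
\MC(\x,f(\x,\pi))\le\gamma(\eta)\,\OPT(\x)\qquad\text{whenever }\|\pi-o(\x)\|\le\eta\,\OPT(\x).
\]
It is \emph{$\alpha$-consistent} if it has ratio $\alpha$ for $\eta=0$, and \emph{$\beta$-robust} if it has ratio $\beta$ for all predictions.

The next lemma follows by changing the reports one at a time.

\begin{lemma}[\cite{LSWZ}]\label{lem:group}
If $f$ is SP, and $\x'$ differs from $\x$ only in agents who are located at $x$ in $\x$, then $c(x,f(\x,\pi))\le c(x,f(\x',\pi))$.
\end{lemma}

We also need two standard facts about the unit sphere $S$ of $\R^m$. Let $\nabla_S$ be the tangential gradient. First, for every Lipschitz function $g$ and uniformly distributed $v\in S$,
\begin{equation}\label{eq:stein}
\E[\nabla_Sg(v)]=(m-1)\,\E[g(v)\,v].
\end{equation}
Second, let $v\in S$ have density proportional to $e^{H}$, where $H$ is smooth and its spherical Hessian has norm at most $m/2-2$. The sphere has Ricci curvature $m-2$, so the Bakry--\'Emery criterion \cite[Chapter~5]{BGL} gives, for every $1$-Lipschitz $g$ and $t>0$,
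\begin{equation}\label{eq:conc}
\Pr\big[|g(v)-\E g(v)|>t\big]\le2e^{-mt^2/4}.
\end{equation}

\section{The Upper Bound}\label{sec:upper}

We combine Minimum Bounding Box \cite{ABGOT} with a random rotation, as in \cite{Barak}.

\begin{mechanism}[Rotated Bounding Box]\label{mec:box}
Draw a uniformly random orthonormal basis $e_1,\dots,e_d$. For each $j$, let $\ip{y}{e_j}$ be the point of $[\min_i\ip{x_i}{e_j},\max_i\ip{x_i}{e_j}]$ closest to $\ip{\pi}{e_j}$. Return $y$.
\end{mechanism}

\begin{theorem}\label{thm:upper}
Mechanism~\ref{mec:box} is SP and has ratio $1+\min\{\eta,\sqrt d,2\sqrt{\ln(2n)}\}$ under prediction error bound $\eta$. In particular, it is $1$-consistent and $O(\sqrt D)$-robust.
\end{theorem}

\begin{proof}
Fix the basis. In each coordinate, a misreport can only move the facility away from the agent, so the mechanism is SP.

Let $o=o(\x)$ and $\OPT=\OPT(\x)$. The maximum cost is at most $\OPT+\|y-o\|$. The point $y$ is the projection of $\pi$ onto a box containing $o$. Hence $\|y-o\|\le\|\pi-o\|\le\eta\,\OPT$, and also
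\[
\|y-o\|^2\le\sum_j\max_i\ip{x_i-o}{e_j}^2\le d\cdot\OPT^2 .
\]
The expectation of the sum equals $\E\max_i\ip{x_i-o}{g}^2$, where $g$ is a standard Gaussian vector. A standard normal variable $X$ satisfies $\E e^{X^2/4}=\sqrt2$. By Jensen's inequality, this expectation is at most $4\ln(\sqrt2\,n)\,\OPT^2$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Fix the prediction $\pi=0$ and drop it from the notation. We will show that some tight cluster of agents, at distance $1$ from the prediction, is served badly. The idea is as follows.

We place most agents in large groups, and a few others on a finite set $K$ near a unit vector $w$. A large group can spare some of its members to add points to $K$. So its cost is almost a nondecreasing function of $K$ (Section~\ref{sec:groups}). We then spread the groups into random clouds along a ray, in a way that raises their cost only slightly (Section~\ref{sec:clouds}). If the facility moved sideways when $K$ does, it would approach some of these groups, and monotonicity forbids this unless all costs become large. So the facility essentially cannot leave the ray in the direction of $K$ (Section~\ref{sec:ray}). Consistency also guarantees that $K$ is served almost as well as by the prediction. Using these facts twice, we find that a group in a direction orthogonal to $w$ both must and cannot do noticeably better than the prediction (Section~\ref{sec:final}).

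\paragraph{Parameters.} We use the absolute constants
\[
\delta=10^{-6},\qquad k=1/\delta,\qquad R^*=4^k/\delta+1,\qquad M=3R^*+1,\qquad \epsilon_0=\tfrac13(\delta/R^*)^2 .
\]
Throughout this section, $f$ is SP and $(1+\epsilon_0)$-consistent. Let $m=\min\{d-1,\lfloor(\log n)/20\rfloor\}$. Until the proof of Theorem~\ref{thm:lower}, we assume that $m$ exceeds a sufficiently large absolute constant. Set
\[
L=m^6,\qquad \zeta=2^{-m},\qquad \tau=100\sqrt{\frac{\ln m}{m}},\qquad r=\frac{c_1}{\ln m},
\]
and fix any $\rho$ with
\begin{equation}\label{eq:rho}
C_1\tau/r\le\rho\le\delta/8 .
\end{equation}
The small constant $c_1$ is chosen in Lemma~\ref{lem:basic}, and the large constant $C_1$ in Lemma~\ref{lem:pull}. The symbols $C$ and $O(\cdot)$ stand for absolute constants that do not depend on $c_1$ or $C_1$.

All reports lie in a fixed subspace $\mathcal X$ of dimension $m+1$, and in fact in $\mathcal B=\mathcal X\cap B(0,R^*)$. The facility may be anywhere in $\R^d$.

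\subsection{Large Groups and Small Sets}\label{sec:groups}

Consistency is used only in the following lemma.

\begin{lemma}\label{lem:veto}
If two agents of $\x\in\mathcal B^n$ are located at $x$, then $c(x,f(\x))\le\|x\|+\delta$. Moreover, $c(z,f(\x))\le M$ for all $z\in\mathcal B$.
\end{lemma}

\begin{proof}
Let the two agents report $R^*e$ and $-R^*e$ for a unit vector $e\in\mathcal X$. The prediction is now correct, and the optimal cost is $R^*$. A facility at $y$ has maximum cost at least $\sqrt{(R^*)^2+\|y\|^2}$. By consistency and Jensen's inequality, the new output $Y$ satisfies $\E\|Y\|\le R^*\sqrt{3\epsilon_0}=\delta$. Lemma~\ref{lem:group} gives the first claim, and the triangle inequality gives the second.
\end{proof}

Let $J=kL$. Take $Z=(z_1,\dots,z_J)\in\mathcal B^J$ and a set $K\subset\mathcal B$ with $|K|\le9^{m+1}$. Each agent independently draws a label. Each $x\in K$ has probability $n^{-3/4}$, and the remaining probability is split equally among the labels $1,\dots,J$. An agent with label $x\in K$ reports $x$. The agents with label $j$ form \emph{group} $j$ and report $z_j$.

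Let $F(Z,K)$ be the resulting distribution of the facility. It does not change if $z_1,\dots,z_J$ are permuted, whether or not $f$ is anonymous. We write $F(a,K)$ when all groups are at $a$.

Since $n\ge2^{20m}$, there are fewer labels than agents. So Lemma~\ref{lem:veto} bounds the cost of every point of $\mathcal B$ by $M$, for every draw of labels. Furthermore,
\begin{equation}\label{eq:twice}
\Pr[\text{some label in $K$ is drawn fewer than twice}]\le9^{m+1}(n+1)(1-n^{-3/4})^{n-1}\le\zeta/M .
\end{equation}

\begin{lemma}\label{lem:pop}
The following hold, where all sets have at most $9^{m+1}$ points.
\begin{enumerate}
\item[(a)] If $Z'$ differs from $Z$ only in groups that are at $z$ in $Z$, then $c(z,F(Z,K))\le c(z,F(Z',K))$.
\item[(b)] If $K\subseteq K'$, then $c(z_j,F(Z,K))\le c(z_j,F(Z,K'))+\zeta$ for every $j$.
\item[(c)] If $x\in K$, then $c(x,F(Z,K))\le\|x\|+\delta+\zeta$.
\end{enumerate}
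\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:group}, applied to each draw of labels. Part (c) follows from Lemma~\ref{lem:veto} and \eqref{eq:twice}.

For (b), let $\kappa=|K'\setminus K|\,n^{-3/4}\le1/(2J)$. Start from the labels for $(Z,K)$. Let each member of group $j$ independently switch to a uniformly random label in $K'\setminus K$, with the probability that gives each new label mass $n^{-3/4}$. By Lemma~\ref{lem:group}, this does not decrease the cost of $z_j$.

Let $\nu$ be the resulting label distribution, and let $\nu'$ be the one for $(Z,K')$. They agree on $K'$. The mass $\kappa$ is taken from group $j$ in $\nu$, and equally from all groups in $\nu'$. Every group has $\nu'$-mass at least $1/(2J)$, so
\[
\mathrm{KL}(\nu\,\|\,\nu')\le\chi^2(\nu\,\|\,\nu')\le2J\kappa^2 .
\]
By Pinsker's inequality, the total variation distance between the $n$-fold products is at most $\sqrt{nJ}\,\kappa\le\sqrt J\,9^{m+1}32^{-m}\le\zeta/M$. All costs lie in $[0,M]$, which proves (b).
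\end{proof}

\subsection{Random Clouds}\label{sec:clouds}

This subsection does not involve the mechanism. Let $V\subset\R^d$ be a subspace of dimension $m$ with unit sphere $S$. For $y\in\R^d$ and $v\in S$, put
\[
A(y)=\sqrt{1+\|y\|^2},\qquad \phi_y(v)=\|v-y\|-A(y).
\]
Write the projection of $y$ onto $V$ as a nonnegative multiple of some $e\in S$. Then $\|v-y\|=A(y)\sqrt{1-b\ip ve}$, where $0\le b\le1$ and $bA(y)\le2$. Recall that $\sqrt{1-t}=1-\sum_{\ell\ge1}\beta_\ell t^\ell$ on $[-1,1]$, with $\beta_\ell\ge0$ and $\sum_\ell\beta_\ell=1$. Therefore
\begin{equation}\label{eq:series}
\phi_y(v)=-\sum_{\ell\ge1}\alpha_\ell\ip ve^\ell,\qquad 0\le\alpha_\ell\le2\beta_\ell,
\end{equation}
where $e$ and the $\alpha_\ell$ depend only on $y$. As a first consequence, distance functions correlate poorly with independent noise.

\begin{lemma}\label{lem:noise}
Let $(X_j,v_j)$, $1\le j\le L$, be independent pairs. Suppose that $v_j\in S$ and that $X_j$ is a scalar or a vector with $\E\|X_j\|^2\le\kappa^2$. Then
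\[
\E\sup_{y}\Big\|\frac1L\sum_j\big(X_j\phi_y(v_j)-\E[X_j\phi_y(v_j)]\big)\Big\|\le\frac{2\kappa}{\sqrt L}.
\]
\end{lemma}

\begin{proof}
Let $U_\ell=\frac1L\sum_j\big(X_j\otimes v_j^{\otimes\ell}-\E[X_j\otimes v_j^{\otimes\ell}]\big)$. By \eqref{eq:series}, the supremum is at most $2\sum_\ell\beta_\ell\|U_\ell\|$, where $\|U_\ell\|$ is the Euclidean norm of the tensor. Independence gives $\E\|U_\ell\|^2\le\kappa^2/L$.
\end{proof}

We now define a random distribution on $S$. Let $q=36$. Let $W=(W_1,\dots,W_q)$, where the $W_\ell\in V^{\otimes\ell}$ are independent tensors with independent standard Gaussian entries. Define
\[
H(v)=\sigma\sqrt m\sum_{\ell=1}^q\ip{W_\ell}{v^{\otimes\ell}},
\]
and let $p_W$ be the distribution on $S$ with density proportional to $e^H$. A \emph{cloud} consists of $W$ and points $v_1,\dots,v_L$ drawn independently from $p_W$.

Let $|W|=\sum_\ell\sup\ip{W_\ell}{e_1\otimes\dots\otimes e_\ell}$, with suprema over unit vectors. Using a $1/(2\ell)$-net in each factor, the $\ell$-th supremum is at most twice a maximum of $(1+4\ell)^{m\ell}$ standard normal variables. Hence there is an absolute constant $C_2$ with $\E|W|\le C_2\sqrt m$ and $\Pr[|W|>C_2\sqrt m]\le e^{-m}$. Call $W$ \emph{good} if $|W|\le C_2\sqrt m$, and set $\sigma=1/(100q^2C_2)$.

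Suppose that $W$ is good. The Euclidean gradient and Hessian of $H$ then have norm at most $m/100$ on the unit ball. The spherical Hessian thus has norm at most $m/50$, and \eqref{eq:conc} holds for $p_W$. Define
\[
s(v)=v-\frac{\nabla_SH(v)}{m-1}.
\]
This map is $2$-Lipschitz and satisfies $\|s(v)\|\le2$. Applying \eqref{eq:stein} to $ge^H$ gives
\begin{equation}\label{eq:stein2}
\int\nabla_Sg\,dp_W=(m-1)\int g\,s\,dp_W .
\end{equation}
In particular, $\int s\,dp_W=0$. So the mean $\bar v$ of $p_W$ satisfies $\|\bar v\|\le1/50$.

The reason for hiding $W$ is the next lemma. A facility that is chosen after seeing $j$ samples is, on average, only $O(1/j)$ closer to them than to a fresh sample. For samples from the uniform distribution, the difference can be of order $1/\sqrt j$.

\begin{lemma}\label{lem:gap}
Let $1\le j\le L$. Let $Y$ be a random point that is conditionally independent of $W$ given $v_1,\dots,v_j$. Then
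\[
\E\Big[\int\|v-Y\|\,dp_W(v)-\frac1j\sum_{i\le j}\|v_i-Y\|\Big]\le\frac Cj .
\]
\end{lemma}

\begin{proof}
The term $A(Y)$ cancels, so we may replace $\|v-Y\|$ by $\phi_Y(v)$. By \eqref{eq:series}, $\phi_Y(v)=\psi(\ip ve)$, where $\psi$ is analytic on the open unit disc and bounded by $2$ on the closed disc.

Let $\hat v=\frac1j\sum_{i\le j}v_i$, and let $t_0$ be the point of $[-\frac12,\frac12]$ closest to $\ip{\hat v}{e}$. Let $Q$ be the Taylor polynomial of $\psi$ at $t_0$ of degree $q-1$. By Cauchy's estimates, the coefficients of $Q$ are $O(1)$, and
\[
|\psi(t)-Q(t)|\le C|t-t_0|^q\qquad\text{for all }t\in[-1,1].
\]
Both $e$ and $Q$ are determined by $Y,v_1,\dots,v_j$. We treat the polynomial and the remainder separately.

\smallskip
\textbf{The polynomial.} Given $Y,v_1,\dots,v_j$, the density of $W$ is proportional to the Gaussian density times $\prod_{i\le j}p_W(v_i)$. Differentiating its logarithm with respect to $W_\ell$ in the direction $e^{\otimes\ell}$ gives
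\[
-\ip{W_\ell}{e^{\otimes\ell}}+\sigma\sqrt m\sum_{i\le j}\Big(\ip{v_i}{e}^\ell-\int\ip ve^\ell\,dp_W(v)\Big).
\]
The density is smooth and has Gaussian tails, so this expression has conditional mean zero. Summing over the monomials of $Q$, the polynomial contributes at most $C\,\E|W|/(\sigma\sqrt m\,j)=O(1/j)$.

\smallskip
\textbf{The remainder.} It is bounded by a constant, so events of probability $O(1/L)$ can be ignored. Assume that $W$ is good. Since $|\ip{\bar v}{e}|\le\frac12$, we have $|t_0-\ip{\bar v}{e}|\le\|\hat v-\bar v\|$. Hence, for every $v\in S$,
\[
|\ip ve-t_0|^q\le C\ip{v-\bar v}{e}^q+C\|\hat v-\bar v\|^2 .
\]
The last term has expectation $O(1/j)$. By \eqref{eq:conc}, $\int\ip{v-\bar v}{e}^q\,dp_W(v)=O(m^{-q/2})=O(1/L)$, uniformly in $e$.

It remains to bound $\frac1j\sum_{i\le j}\ip{v_i-\bar v}{e}^q$. By \eqref{eq:conc}, with probability $1-O(1/L)$ we have $|\ip{v_i-\bar v}{v_{i'}-\bar v}|\le m^{-1/3}$ for all $i\ne i'$. The Gram matrix of the tensors $(v_i-\bar v)^{\otimes q/2}$ then has diagonal entries at most $2^q$, and off-diagonal entries at most $m^{-q/6}=1/L$ in absolute value. Its largest eigenvalue is therefore at most $2^q+1$. This eigenvalue bounds $\sum_{i\le j}\ip{v_i-\bar v}{e}^q$ for every unit vector $e$, which completes the proof.
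\end{proof}

Write $s_j=s(v_j)$. We call a cloud \emph{regular} if $W$ is good and the following two properties hold.
\begin{enumerate}
\item[(R1)] For every $y\in\R^d$ with $\|y\|\le4$, at most $m$ indices $j$ satisfy $|\ip{s_j}{y}|>\tau$.
\item[(R2)] For every $y\in\R^d$,
\[
\Big\|\frac{m-1}{L}\sum_j\|v_j-y\|\,s_j-\int\nabla_S\|v-y\|\,dp_W(v)\Big\|\le\frac{1+\|y\|}{m}.
\]
\end{enumerate}

\begin{lemma}\label{lem:regular}
A cloud is regular with probability $1-O(1/m)$.
\end{lemma}

\begin{proof}
Fix a good $W$. For (R1), it suffices to consider $y\in V$. Take a $\tau/4$-net of the ball of radius $4$ in $V$, with at most $m^m$ points. For a net point $y$, the function $\ip{s(v)}{y}$ is $8$-Lipschitz and has mean zero. By \eqref{eq:conc}, its absolute value exceeds $\tau/2$ with probability at most $m^{-8}$. The probability that this happens for $m$ of the samples is at most $(Lm^{-8})^m=m^{-2m}$. A union bound over the net, together with $\|s_j\|\le2$, gives (R1) with probability at least $1-m^{-m}$.

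For (R2), \eqref{eq:stein2} shows that the vector in question equals $m-1$ times
\[
\frac1L\sum_j\big(s_j\phi_y(v_j)-\E[s_j\phi_y(v_j)]\big)+\frac{A(y)}{L}\sum_js_j .
\]
Divide its norm by $1+\|y\|$ and take the supremum over $y$. By Lemma~\ref{lem:noise}, the expectation is at most $6m/\sqrt L=6/m^2$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Clouds along a Ray}\label{sec:ray}

Fix a maximal set $\Lambda\subset\mathcal X$ whose points are at pairwise distance at least $\rho$. Every point of $\mathcal X$ is within $\rho$ of $\Lambda$. For a unit vector $w\in\mathcal X$ and $T\le4$, let
\[
K_T(w)=\Lambda\cap B(w,T\rho).
\]
A volume comparison gives $|K_T(w)|\le9^{m+1}$.

Let $u$ be a uniformly random unit vector of $\mathcal X$. Let $\omega$ be a uniformly random unit vector of $V=\mathcal X\cap u^\perp$. For an angle $\theta$, put $w=u\cos\theta+\omega\sin\theta$, and define
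\[
G(\theta,R,T)=R-\E\,c\big(Ru,F(Ru,K_T(w))\big).
\]
This is the average amount by which a population at $Ru$ does better than the prediction, when a few agents occupy a small ball in a direction at angle $\theta$.

For the rest of this subsection, fix $\theta\in\{60^\circ,90^\circ\}$, $T\in\{1,2\}$ and $1\le R\le2^k/\delta$. We construct random $Z$ and $K$.

\paragraph{The groups.} Let $R_t=2^tR$ and $a_t=R_tu$ for $0\le t\le k$. Given $u$, draw $k$ clouds in $V$, independently of each other and of $\omega$. Index their $J=kL$ points by $i$. If $v_i$ belongs to cloud $t\in\{1,\dots,k\}$, place group $i$ at $z_i=a_t+rv_i$. This defines $Z\in\mathcal B^J$.

\paragraph{The small set.} If some cloud is not regular, let $K=K_T(w)$. Otherwise, draw $h$ uniformly from $[4T^2-1,4T^2]$. Draw $\xi_1,\dots,\xi_J\in[0,1]$ independently, with density $30\xi^2(1-\xi)^2$. Fix a smooth nondecreasing function $\Phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put each $x\in\Lambda$ into $K$ independently with probability
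\[
\lambda_x=\Phi\Big(h-\|y\|^2-\frac1{m^2}\sum_i\xi_i\chi_i(y)\Big),
\qquad y=\frac{x-w}{\rho},\qquad \chi_i(y)=\big(|\ip{s_i}{y}|-\tau\big)_+^2 .
\]
Thus $K$ is roughly a ball around $w$, with one small independent dent parameter $\xi_i$ for each group.

If $\|y\|\ge2T$, then $\lambda_x$ and its derivatives vanish. If $\|y\|\le4$, then by (R1) at most $km$ of the $\chi_i(y)$ are nonzero. In that case,
\begin{equation}\label{eq:dent}
\frac1{m^2}\sum_i\xi_i\chi_i(y)\ \text{ and its gradient in $y$ are both }O(1/m).
\end{equation}
In particular, $\lambda_x=1$ when $\|y\|\le T$. So we always have $K_T(w)\subseteq K\subseteq K_{2T}(w)$.

Finally, draw $Y$ from $F(Z,K)$. Unless stated otherwise, expectations are over all of this randomness.

\begin{lemma}\label{lem:basic}
If $c_1$ is small enough, then the following hold.
\begin{enumerate}
\item[(a)] $\E\|w-Y\|\le1+2\delta$.
\item[(b)] If $a\in\mathcal B$ is a function of $(u,\omega)$, then $\E\,c(a,F(a,K_T(w)))\le\E\|a-Y\|+\delta$.
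\item[(c)] $\E\ip Yu\ge G(\theta,R,2T)-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $K$ contains a point within $\rho$ of $w$. So Lemma~\ref{lem:pop}(c) gives $\E\|w-Y\|\le1+2\rho+\delta+\zeta$, which proves (a). Part (b) follows from Lemma~\ref{lem:pop}(b) and (a), since
\[
c(a,F(a,K_T(w)))\le c(a,F(a,K))+\zeta\le c(a,F(Z,K))+\zeta .
\]

For (c), we first work with the set $K_{2T}(w)$, which does not depend on the clouds. Start with all groups at $a_0$. Move them to their positions in $Z$ one at a time, in the order of the clouds. Let $F_t$ be the distribution of the facility after the first $t$ clouds have been placed. We claim that
\begin{equation}\label{eq:harm}
\E\,c(a_t,F_t)\le\E\,c(a_t,F_{t-1})+Cr\ln m .
\end{equation}

To prove this, condition on $u$, $\omega$ and the earlier clouds. Denote cloud $t$ by $(W,v_1,\dots,v_L)$. Let $F^{(j)}$ be the distribution of the facility after $j$ of its groups have moved, and let
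\[
b_j=\E\int c(a_t+rv,F^{(j)})\,dp_W(v).
\]
By Lemma~\ref{lem:pop}(a),
\[
c(a_t+rv_j,F^{(j)})\le c(a_t+rv_j,F^{(j-1)}).
\]
The right side has expectation $b_{j-1}$. Since $F^{(j)}$ is symmetric in $v_1,\dots,v_j$, the left side has the same expectation as $\frac1j\sum_{i\le j}c(a_t+rv_i,F^{(j)})$. After translating by $-a_t$ and scaling by $1/r$, Lemma~\ref{lem:gap} shows that this expectation is at least $b_j-Cr/j$. Summing over $j$ gives $b_L\le b_0+Cr\ln m$. As $|b_j-\E\,c(a_t,F^{(j)})|\le r$, we obtain \eqref{eq:harm}.

Now $c(a_t,F_{t-1})\le c(a_{t-1},F_{t-1})+R_t-R_{t-1}$. Together with \eqref{eq:harm}, this yields
\[
R_k-\E\,c(a_k,F_k)\ge G(\theta,R,2T)-Ckr\ln m .
\]
Applying Lemma~\ref{lem:pop}(b) to a group of the last cloud gives $c(a_k,F(Z,K))\le c(a_k,F_k)+2r+\zeta$. Finally, $\ip Yu\ge R_k-\|a_k-Y\|$. Since $r\ln m=c_1$, part (c) follows when $c_1$ is small enough.
\end{proof}

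We next show that the facility does not follow $K$ in the direction $\omega$. A cloud detects this only up to an error caused by facility locations at its own distance scale. We measure that error by
\[
\Delta_t(y)=\min\{\|y\|^2/R_t,\ R_t\}.
\]

\begin{lemma}\label{lem:pull}
If $C_1$ is large enough, then for every $t\in\{1,\dots,k\}$,
\[
\big|\E\big[\ip Y\omega\,\mathbf 1_{\|Y\|\le R_t}\big]\big|\le18\,\E\Delta_t(Y)+\delta .
\]
\end{lemma}

\begin{proof}
In Steps 1--3 we condition on $u$ and on the clouds, and assume that all clouds are regular. The vector $\omega$ is still uniform on the unit sphere $S$ of $V$. Averages $\frac1L\sum_i$ are over the groups of cloud $t$. Put $Y'=(Y-a_t)/r$, so that for these groups
\begin{equation}\label{eq:split}
\|z_i-Y\|=r\|v_i-Y'\|=rA(Y')+r\phi_{Y'}(v_i).
\end{equation}

\smallskip
\textbf{Step 1: moving $K$ is dominated by enlarging it.} For each subset $K'$ of the finite set $\Lambda\cap B(0,2)$, define
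\[
c_i^*(K')=\max\big\{c(z_i,F(Z,K'')):K''\subseteq K',\ |K''|\le9^{m+1}\big\}\in[0,M].
\]
This function is nondecreasing in $K'$. Let $\Psi_i=\E[c_i^*(K)\mid\omega,h,\xi]$. By Lemma~\ref{lem:pop}(b),
\begin{equation}\label{eq:envelope}
\big|\Psi_i-\E[\,\|z_i-Y\|\mid\omega,h,\xi\,]\big|\le\zeta .
\end{equation}
Moreover, $\Psi_i$ is a multilinear polynomial in the $\lambda_x$ with nonnegative partial derivatives. In particular, it is continuously differentiable in $(\omega,h,\xi)$.

Let $D_i$ denote differentiation in $\omega$ along the tangent vector $s_i-\ip{s_i}{\omega}\omega$. Write $\Phi'$ for the derivative of $\Phi$ at the argument that defines $\lambda_x$. If $\Phi'\ne0$, then $\|y\|\le4$. So \eqref{eq:dent} gives
\[
\rho\,|D_i\lambda_x|\le\big(2|\ip{s_i}{y}|+8|\ip{s_i}{\omega}|+O(1/m)\big)\Phi' .
\]
We have $|\ip{s_i}{y}|\le2\tau+\chi_i(y)/\tau$. We also have $\partial_h\lambda_x=\Phi'$ and $\partial_{\xi_i}\lambda_x=-m^{-2}\chi_i(y)\Phi'$. Hence
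\[
\rho\,|D_i\lambda_x|\le\big(5\tau+8|\ip{s_i}{\omega}|\big)\,\partial_h\lambda_x-\frac{2m^2}{\tau}\,\partial_{\xi_i}\lambda_x .
\]
The coefficients do not depend on $x$. Multiplying by $\partial\Psi_i/\partial\lambda_x\ge0$ and summing over $x$, we get
\begin{equation}\label{eq:dom}
\rho\,|D_i\Psi_i|\le\big(5\tau+8|\ip{s_i}{\omega}|\big)\,\partial_h\Psi_i-\frac{2m^2}{\tau}\,\partial_{\xi_i}\Psi_i .
\end{equation}

\smallskip
\textbf{Step 2: averaging.} The integral of $\partial_h\Psi_i$ over $h$ is at most $M$. Also $\E|\ip{s_i}{\omega}|\le2/\sqrt m\le\tau$. So the first term on the right of \eqref{eq:dom} has expectation $O(\tau)$.

For the second term, let $X_i=2/\xi_i-2/(1-\xi_i)$, the logarithmic derivative of the density of $\xi_i$. These variables are independent, with mean $0$ and variance $40$. Integration by parts gives $-\E[\partial_{\xi_i}\Psi_i]=\E[X_i\Psi_i]$. Note that $rA(Y')\le r+\|Y-a_t\|$, whose conditional expectation given $\xi$ is at most $r+M$. By \eqref{eq:split}, \eqref{eq:envelope} and Lemma~\ref{lem:noise},
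\[
\frac1L\sum_i\E[X_i\Psi_i]\le\sqrt{40}\,\zeta+(r+M)\sqrt{40/L}+2r\sqrt{40/L}=O(m^{-3}).
\]
The second term of \eqref{eq:dom} therefore has average expectation $O(1/(m\tau))=O(\tau)$.

By \eqref{eq:stein}, $\E[D_i\Psi_i]=(m-1)\E[\ip{s_i}{\omega}\Psi_i]$. Using \eqref{eq:envelope} once more, we conclude that
\begin{equation}\label{eq:corr}
\Big|\frac{m-1}{L}\sum_i\E\big[\ip{s_i}{\omega}\,\|z_i-Y\|\big]\Big|\le\frac{C\tau}{\rho}.
\end{equation}

\smallskip
\textbf{Step 3: passing to a gradient.} Let $v$ be a fresh sample from the distribution $p_W$ of cloud $t$. By \eqref{eq:split} and (R2), the quantity inside the absolute value in \eqref{eq:corr} equals
\[
r\,\E\big\langle\nabla_S\|v-Y'\|,\omega\big\rangle+O(1/m).
\]
Replacing the tangential gradient by the Euclidean one changes the inner product by at most $|\ip v\omega|$, whose expectation is at most $m^{-1/2}$. Put $\tilde Y=Y-rv$. The Euclidean gradient is $(a_t-\tilde Y)/\|a_t-\tilde Y\|$, which is defined almost surely. Since $a_t\perp\omega$, we get
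\[
\Big|\E\,\frac{\ip{\tilde Y}{\omega}}{\|a_t-\tilde Y\|}\Big|\le\frac{C\tau}{r\rho}+\frac1{\sqrt m}.
\]

\smallskip
\textbf{Step 4: truncation.} We now remove the conditioning. The fraction above has absolute value at most $1$, and by Lemma~\ref{lem:regular} some cloud is irregular with probability only $O(1/m)$. Define
\[
\Gamma=\frac{R_t\ip{\tilde Y}{\omega}}{\|a_t-\tilde Y\|}.
\]
Since $R_t\le R^*$, \eqref{eq:rho} gives $|\E\Gamma|\le\delta/2$ when $C_1$ is large enough. It remains to show that
\[
\big|\Gamma-\ip Y\omega\,\mathbf 1_{\|Y\|\le R_t}\big|\le18\Delta_t(Y)+2r .
\]
If $\|Y\|>R_t/3$, then both terms on the left have absolute value at most $R_t$, while $\Delta_t(Y)\ge R_t/9$. If $\|Y\|\le R_t/3$, then $\|\tilde Y\|\le R_t/2$, so
\[
\Big|\frac{R_t}{\|a_t-\tilde Y\|}-1\Big|\le\frac{2\|\tilde Y\|}{R_t}.
\]
The left side is then at most $r+2\|\tilde Y\|^2/R_t\le4\Delta_t(Y)+2r$. As $2r\le\delta/2$, the lemma follows.
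\end{proof}

With $k$ distance scales, one of them has a small error. This lets us reduce the whole construction to two numbers.

\begin{lemma}\label{lem:two}
For the fixed $\theta$, $T$ and $R$, there are real numbers $\alpha$ and $P\ge0$ such that
\begin{align}
\sqrt{1-2\alpha\cos\theta+\alpha^2}+P&\le1+250\delta,\label{eq:A}\\
G(\theta,R,2T)&\le\alpha+P+\delta,\label{eq:B}\\
G(90^\circ,2^kR,T)&\ge\alpha\sin\theta-P-250\delta.\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}
Summing two geometric series gives $\sum_t\Delta_t(y)\le4\|y\|$. By Lemma~\ref{lem:basic}(a), $\E\|Y\|\le3$. So some $t\in\{1,\dots,k\}$ satisfies $\E\Delta_t(Y)\le12\delta$. For this $t$, let $Y_0=Y\mathbf 1_{\|Y\|\le R_t}$, and put
\[
\alpha=\E\ip{Y_0}{u},\qquad \beta=\E\ip{Y_0}{\omega},\qquad P=\E\|Y-Y_0\| .
\]
Lemma~\ref{lem:pull} gives $|\beta|\le217\delta$. Also $\Pr[\|Y\|>R_t]\le\E\Delta_t(Y)/R_t\le6\delta$.

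When $\|Y\|>R_t$, we have $\|w-Y\|\ge\|Y\|-1=\|w-Y_0\|+\|Y\|-2$. Apply Jensen's inequality to the two coordinates of $w-Y_0$ along $u$ and $\omega$. With Lemma~\ref{lem:basic}(a), this yields
\[
1+2\delta\ge\E\|w-Y\|\ge\sqrt{(\cos\theta-\alpha)^2+(\sin\theta-\beta)^2}+P-12\delta .
\]
The bound on $|\beta|$ now gives \eqref{eq:A}. Inequality \eqref{eq:B} follows from Lemma~\ref{lem:basic}(c), because $\E\ip Yu\le\alpha+P$.

For \eqref{eq:C}, let $u'=u\sin\theta-\omega\cos\theta$ and $R'=2^kR\ge R_t$. By rotation invariance, $(u',w)$ is a uniformly random orthonormal pair in $\mathcal X$. So Lemma~\ref{lem:basic}(b), with $a=R'u'$, gives
\[
G(90^\circ,R',T)\ge R'-\E\|R'u'-Y\|-\delta .
\]
Furthermore,
\[
\|R'u'-Y\|\le\|R'u'-Y_0\|+\|Y-Y_0\|\le R'-\ip{Y_0}{u'}+\frac{\|Y_0\|^2}{2R'}+\|Y-Y_0\| ,
\]
and $\|Y_0\|^2/R'\le\Delta_t(Y)$. Hence $G(90^\circ,R',T)\ge\alpha\sin\theta-\beta\cos\theta-P-7\delta$, which implies \eqref{eq:C}.
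\end{proof}

\subsection{Approximation Ratio and Robustness}\label{sec:final}

We can now find a cluster that is served badly.

\begin{proposition}\label{prop:bad}
For every $\rho$ satisfying \eqref{eq:rho}, there are a unit vector $w\in\mathcal X$ and a profile $\x$ with $c(w,f(\x))>\delta$, such that all agents lie in $B(w,4\rho)$ and every point of $K_4(w)$ is occupied.
\end{proposition}

\begin{proof}
Suppose not. By \eqref{eq:twice}, we then have $c(w,F(w,K_4(w)))\le\delta+\zeta\le2\delta$ for every unit vector $w\in\mathcal X$.

Let $R=1/\delta$, and let $u$ and $w$ make an angle of $60^\circ$. Groups at $Ru$ could all report $w$. So Lemma~\ref{lem:pop}(a) gives
\[
c\big(Ru,F(Ru,K_4(w))\big)\le\|Ru-w\|+2\delta=\sqrt{R^2-R+1}+2\delta\le R-\tfrac12+3\delta .
\]
Thus $G(60^\circ,R,4)\ge\frac12-3\delta$.

Apply Lemma~\ref{lem:two} with $\theta=60^\circ$, $T=2$ and this $R$. The square root in \eqref{eq:A} is at least $1-\alpha/2$, so $P\le\alpha/2+250\delta$. Then \eqref{eq:B} gives $\frac32\alpha\ge\frac12-254\delta$, and hence $\alpha\ge0.333$. By \eqref{eq:C},
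\[
G(90^\circ,2^k/\delta,2)\ge\frac{\sqrt3-1}{2}\,\alpha-500\delta>0.12 .
\]

Apply Lemma~\ref{lem:two} again, now with $\theta=90^\circ$, $T=1$ and $R=2^k/\delta$. This time \eqref{eq:A} reads $\sqrt{1+\alpha^2}+P\le1+250\delta$. So $P\le250\delta$ and $\alpha\le0.023$. By \eqref{eq:B},
\[
G(90^\circ,2^k/\delta,2)\le0.024 ,
\]
which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $\epsilon_0,c_0>0$ such that the following holds for all $d\ge2$ and $n\ge4$. Let $D=\min\{d,\log n\}$, and let $f$ be a $(1+\epsilon_0)$-consistent randomized SP mechanism for $n$ agents in the Euclidean space $\R^d$. If $f$ has ratio $\gamma(\eta)$ for the maximum cost under prediction error bound $\eta\ge0$, then
\[
\gamma(\eta)\ge c_0\min\Big\{\eta,\ \frac{\sqrt D}{\log^{3/2}D}\Big\}.
\]
In particular, the robustness of $f$ is at least $c_0\sqrt D/\log^{3/2}D$.
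\end{theorem}

\begin{proof}
Every ratio is at least $1$. By choosing $c_0$ small, we may therefore assume that the minimum in the statement exceeds any given absolute constant. Then $m=\Theta(D)$ is large. Define $\rho$ by
\[
\frac1\rho=\min\Big\{\eta,\ \frac{r}{C_1\tau}\Big\}.
\]
Since $r/\tau=\Theta(\sqrt D/\log^{3/2}D)$, we may also assume that $\rho\le\delta/8$. So \eqref{eq:rho} holds. Take $w$ and $\x$ from Proposition~\ref{prop:bad}.

For a unit vector $e\in\mathcal X$, the set $K_4(w)$ has a point within $\rho$ of each of $w+3\rho e$ and $w-3\rho e$. Hence $2\rho\le\OPT(\x)\le4\rho$. Also $\|o(\x)\|\le1+4\rho\le2$. The prediction $\pi=0$ thus has error at most $1/\rho\le\eta$. On the other hand,
\[
\MC(\x,f(\x))\ge c(w,f(\x))-4\rho\ge\delta/2 .
\]
It follows that $\gamma(\eta)\ge\delta/(8\rho)$, as required.
\end{proof}

\section{Conclusion}

For the maximum cost in Euclidean space, we determined the best robustness of $(1+\epsilon_0)$-consistent randomized SP mechanisms up to a factor $O(\log^{3/2}D)$. It is about $\sqrt D$, where $D=\min\{d,\log n\}$, and a randomly rotated bounding box attains it. For errors up to $\sqrt D/\log^{3/2}D$, the linear growth of the ratio with the prediction error, known for deterministic mechanisms on the line, is optimal up to a constant factor in this whole class.

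Several questions remain open. We do not know whether the logarithmic factor can be removed from Theorem~\ref{thm:lower}. Our proof shows that the infimum of the consistencies compatible with robustness independent of $d$ and $n$ is strictly greater than $1$, but it does not identify this threshold. Finally, expansion \eqref{eq:series} is specific to the Euclidean distance. It would be interesting to know whether the robustness $1+d^{1/p}$ of Minimum Bounding Box is nearly optimal in $d$-dimensional $\ell_p$ spaces for $2<p<\infty$.

\end{document}
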